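\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}

\title{Students of Students:\\
Sharp Limits on Drift under Repeated Teacher Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on a teacher's probabilities through a fixed representation can become the teacher of the next model. We ask how far such a lineage can drift in $k$ generations when it starts from the true probabilities and every fit is exact, so that each generation is a conditional expectation of the one before. We solve this problem to order $k^{-1/2}$ for every starting forecast and every target. Any target below the starting forecast in convex order can be reached with mean absolute error $\sqrt{2/(\pi k)}+O(1/k)$. For a given target the least error is $(T^*+o(1))\sqrt{2/(\pi k)}$. Here $T^*$ is the maximum, over the gaps in the support of the starting forecast that the target preserves, of the length of the gap times the share of the population that has to cross it. The lower bound holds for arbitrary representations. It comes from a sharp inequality for the decision cost at each cutoff, whose extremal profile is the probit one although nothing Gaussian is assumed. The worst Brier score is exactly $1/3$ after two generations and $1-(1+\sqrt2+o(1))/\sqrt{\pi k}$ after $k$. In the extremal lineage the last student is confidently wrong on almost every input, while the squared disagreement between students and teachers, summed over all generations, tends to zero.
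\end{abstract}

\section{Introduction}\label{sec:intro}
A student model receives a fixed representation of its input and is trained to reproduce the probabilities of a teacher. Sudjianto and Burakov \cite{sb} calculate what one such step does in Gaussian surrogates of candidate-scoring models. The student inherits the part of the teacher's bias that its representation retains, and it adds a representation loss of its own. They also show that agreement with the teacher does not establish accuracy.

Students are often used as teachers in turn \cite{furlanello}, and the representation loss of one generation is then part of the teacher bias of the next. Repeated fitting in one fixed function space acts as regularization \cite{mobahi}. We consider the case in which the representation changes between generations and all other sources of error are absent: the first teacher is the truth, the data are unlimited and each head is optimal. Which forecasts can the $k$th student hold, and how many generations does a given error take?

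The qualitative answer follows from work on products of conditional expectations. Cherny and Grigoriev \cite{cherny} showed that such a product can carry a bounded random variable arbitrarily close to any other with the same law; see also Komisarski \cite{komisarski}. Fritz and Rivera \cite{fritz} showed that these products approximate every measure-preserving automorphism. The basic device is countercurrent exchange, in which a hot and a cold body are each cut into $N$ parcels and swap temperatures through pairwise contacts, with error about $(\pi N)^{-1/2}$ \cite{mishchenko,czartowski}. Czartowski, de Oliveira Junior and Korzekwa \cite{czartowski} compose such swaps and obtain an error bound for $d$ levels whose constant grows with $d$. Fritz and Rivera determine the best strategy of pairwise contacts for a fixed set of parcels.

These results do not give a lower bound on the number of generations, because one conditional expectation can average infinitely many groups of arbitrary sizes at once. Orthogonality alone gives a lower bound of order $1/k$ on the error, and we know of no stronger one in the literature. We show that the worst-case order is $k^{-1/2}$ and determine the coefficient of $k^{-1/2}$ for every pair of forecasts. Countercurrent exchange turns out to be asymptotically optimal among all products of conditional expectations when there are two levels. With more levels, running separate swaps can lose an arbitrarily large factor.

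Section~\ref{sec:estimands} defines the problem. Section~\ref{sec:examples} treats two generations and the Gaussian-probit model of \cite{sb}; both calculations are elementary. Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{th:limit}). Section~\ref{sec:sorting} builds lineages from a parallel sorting algorithm and obtains a uniform upper bound (Theorem~\ref{th:uniform}) and the worst Brier score (Corollary~\ref{cor:brier}). Section~\ref{sec:exact} gives the main result, the exact constant for every target (Theorem~\ref{th:main}).

\section{Estimands and notation}\label{sec:estimands}
Let $X$ be a random vector of predictors, $Y$ a binary outcome and $\eta=\Pr(Y=1\mid X)$. A \emph{forecast} is a function of $X$ with values in $[0,1]$, and a \emph{representation} is any measurable function of $X$. An unrestricted head on a representation $Z$, fitted to soft targets $f$ under a strictly proper score, returns $\E[f\mid Z]$ in the population. A \emph{lineage} of length $k$ is therefore a sequence
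\begin{equation}\label{eq:lineage}
f_0=\eta,\qquad f_j=\E[f_{j-1}\mid Z_j],\quad j=1,\ldots,k .
\end{equation}
The representations need not be nested. For a target forecast $g$ we study
\[
D_k(g)=\inf_{Z_1,\ldots,Z_k}\E|f_k-g| ,
\]
which is nonincreasing in $k$. Statements that do not mention $Y$ hold with any forecast in the role of $\eta$.

We use auxiliary independent uniform variables, regarded as irrelevant coordinates of $X$, to break ties and to split sets. This does not change $D_k$ if the law of $X$ has no atoms, which we assume outside finite examples. Indeed $D_k$ is $1$-Lipschitz in $L^1$ as a function of $\eta$ and of $g$, and when both take finitely many values the spaces with and without the extra coordinates are isomorphic by a map that preserves $(\eta,g)$.

For a bounded random variable $f$ put
\[
V_f(c)=\E|f-c|,\qquad u_f(c)=\tfrac12\{V_\eta(c)-V_f(c)\}.
\]
The \emph{convex order} $g\preceq f$ means that $V_g\le V_f$ on $\R$, which implies $\E g=\E f$. By Jensen's inequality $f_j\preceq f_{j-1}$. Since $|V_f-V_g|\le\E|f-g|$, the error $D_k(g)$ stays bounded away from zero unless $g\preceq\eta$.

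The function $u_f$ can be read in the decision problem of \cite{sb}, where acting needlessly costs $c$ and failing to act costs $1-c$. The cost that $f$ predicts for its own decisions is $\E\min\{c(1-f),(1-c)f\}$. If $\E f=\E\eta$, then $u_f(c)$ is the amount by which it exceeds the corresponding cost for $\eta$.

A \emph{gap} is a bounded component $J=(\alpha,\beta)$ of the complement of the support of the law of $\eta$. Write $[x,y]$ for the segment between $x$ and $y$ in either order and $|\cdot|$ for length. The \emph{traffic} of $f$ through $J$ is
\[
T_J(f)=\E\big|[\eta,f]\cap J\big| .
\]
If $g\preceq\eta$, then $u_g$ is nonnegative and concave on $J$, so it is either positive throughout $J$ or zero throughout $J$. In the second case we say that $g$ \emph{preserves} $J$. Then $g$ has no mass in $J$, and
\[
T_J(g)=|J|\,\Pr(\eta\text{ and }g\text{ lie on opposite sides of }J).
\]
A target with the same law as $\eta$ preserves every gap.

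Finally, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. This is the Gaussian isoperimetric function, and it satisfies $II''=-1$ \cite{bobkov}. The letter $C$ denotes an absolute constant.

\section{Two explicit cases}\label{sec:examples}
\subsection{The student of a calibrated teacher}
The forecasts that can occur as $f_1$ are exactly the calibrated ones. The next generation can already be worse than the base rate.

\begin{proposition}[Two generations]\label{prop:two}
Every lineage satisfies $\E(f_2-Y)^2\le\frac43\Var Y\le\frac13$, and equality can hold throughout.
\end{proposition}
\begin{proof}
Let $y,y_1,y_2$ be $Y,f_1,f_2$ minus their common mean. In $L^2$ we have $\langle y,y_1\rangle=\|y_1\|^2$ and $\langle y_1,y_2\rangle=\|y_2\|^2$. Expanding the squares gives
\[
4\|y\|^2-3\|y-y_2\|^2=\|y-2y_1+3y_2\|^2\ge0 .
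\]
For equality take six equally likely inputs, the representations with cells $\{1\},\{2,3,4,5\},\{6\}$ and $\{1,2,3\},\{4,5,6\}$, and the following values.
\[
\begin{array}{lcccccc}
\toprule
X&1&2&3&4&5&6\\
\midrule
Y&1&0&0&1&1&0\\
f_1&1&1/2&1/2&1/2&1/2&0\\
f_2&2/3&2/3&2/3&1/3&1/3&1/3\\
\bottomrule
\end{array}
\]
The Brier score of $f_2$ is $\frac13\cdot\frac19+\frac23\cdot\frac49=\frac13$.
\end{proof}

The inequality is the known bound $\|\mathrm{Id}-P_2P_1\|\le2/\sqrt3$ for two orthogonal projections. The example shows that a binary outcome attains it. The student says $2/3$ where the frequency is $1/3$, so its fitted temperature is $-1$.

\subsection{Linear representations in the probit model}\label{sec:probit}
Let $X$ be standard normal in dimension at least two and let $\eta=\Phi(a^\top X)$ with $a\ne0$. For an orthogonal projector $P$, the conditioning formula of \cite{sb} reads
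\[
\E[\Phi(b^\top X)\mid PX]=\Phi(\tilde b^\top X),\qquad \tilde b=\frac{Pb}{\sqrt{1+\|b-Pb\|^2}} .
\]
In terms of $\nu(b)=b/\sqrt{1+\|b\|^2}$ this is $\nu(\tilde b)=P\nu(b)$. We can therefore use the classical device of turning a vector by many slightly rotated projections. Projecting onto $k$ lines in a plane through $a$, each turned by $\pi/k$ from the last, sends $\nu(a)$ to $-\cos^k(\pi/k)\,\nu(a)$.

For fixed $a$ this lineage reaches the reversed forecast $1-\eta$ with error $O(1/k)$. In the noiseless limit $\eta=\1\{a^\top X>0\}$ the vector $\nu$ has length one, and the normal orthant formula gives the error
\begin{equation}\label{eq:gauss}
\pi^{-1}\arccos\{\cos^k(\pi/k)\}\sim k^{-1/2}.
\end{equation}
The rate changes when the support of $\eta$ acquires a gap. The next section shows that a gap slows every lineage in this way.

\section{The cost of crossing a gap}\label{sec:lower}
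\begin{theorem}[Probit lower bound]\label{th:limit}
For every lineage of length $k$, every gap $J=(\alpha,\beta)$ and every $p\in[0,1]$,
\begin{equation}\label{eq:limit}
u_{f_k}(\alpha+p|J|)\ge\frac{T_J(f_k)}{\sqrt k}\,\big\{I(p)-Ck^{-1/9}\big\}.
\end{equation}
\end{theorem}

The idea of the proof is as follows. A flow of size $\theta$ per generation past a cutoff needs either many forecasts near the cutoff or large moves. The first is measured by $-u''$ and the second by the increment $\Delta u$, and the tradeoff is $2(-u'')\Delta u\ge\theta^2$. Little mass can wait inside the gap, so the flow is nearly the same at all cutoffs. Equality then separates variables and leads to $II''=-1$. To make this rigorous we average over short windows of cutoffs and of generations.

\begin{proof}
\emph{Reductions.} By an affine change of scale take $J=(0,1)$; the $f_j$ are then bounded real variables. Write $u_j=u_{f_j}$ and $T=T_J(f_k)$, and put $f_j=f_0$ for $j<0$ and $f_j=f_k$ for $j>k$. On $[0,1]$ each $u_j$ is nonnegative and concave, and on $(0,1)$ the measure $-u_j''$ is the law of $f_j$. Since $\E[f_{j-1}\mid f_j]=f_j$,
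\begin{equation}\label{eq:increment}
\begin{aligned}
u_j(c)-u_{j-1}(c)&=\tfrac12\E\big[|f_{j-1}-c|-\operatorname{sgn}(f_j-c)(f_{j-1}-c)\big]\\
&\ge\E\big[|f_{j-1}-c|\,;\ c\text{ strictly between }f_{j-1}\text{ and }f_j\big].
\end{aligned}
\end{equation}
Put $h=k^{-1/8}$, $b=\lceil k^{7/8}\rceil$, $z=\sqrt{\log k}$ and $u^*=\max_{[0,1]}u_k$. By enlarging $C$ we may assume that $k$ is large, and in particular that $h<1/4$.

The tangents to $I$ at $\Phi(\pm z)$ give $I(p)\le\varphi(z)+z\min\{p,1-p\}$, and concavity gives $u_k(p)\ge u^*\min\{p,1-p\}$. As $\varphi(z)\le k^{-1/2}$, the theorem holds if $u^*>zT/\sqrt k$. We therefore assume
\begin{equation}\label{eq:small}
u^*\le zT/\sqrt k .
\end{equation}

\emph{One generation.} For $c\in[2h,1-2h]$ let $O_c=(c-h,c+h)$ and $O_c'=[c-h+h^2,c+h-h^2]$. Define
\[
U_j(c)=\frac1{2h}\int_{O_c}u_j,\qquad \rho_j(c)=\frac{\Pr(f_j\in O_c)}{2h},\qquad \Delta U_j=U_j-U_{j-1}\ge0 .
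\]
Then $U_j\le u_j$ by concavity. The derivative $U_j'$ is Lipschitz, $U_j''=-\rho_j$ almost everywhere, and $\rho_j$ is lower semicontinuous because $O_c$ is open.

Let $\ell=|[f_{j-1},f_j]\cap O_c'|$, and let $\Gamma$ be the integral of $|f_{j-1}-x|$ over $x\in[f_{j-1},f_j]\cap O_c$. Always $\Gamma\ge\ell^2/2$. If $f_j\notin O_c$ and $\ell>0$, the domain of integration has length at least $\ell+h^2$, so $\Gamma\ge(\ell+h^2)^2/2\ge2\ell h^2$. Hence
\[
\ell\le\sqrt{2\Gamma}\,\1\{f_j\in O_c\}+\Gamma/(2h^2).
\]
By \eqref{eq:increment}, $\E\Gamma\le2h\,\Delta U_j(c)$. Let $\psi_c$ rise linearly from $0$ to $1$ across $O_c'$ and be constant on either side. Taking expectations, applying the Cauchy--Schwarz inequality and dividing by $2h$ gives
\begin{equation}\label{eq:onestep}
(1-h)\,\E|\psi_c(f_j)-\psi_c(f_{j-1})|\le\sqrt{2\rho_j(c)\Delta U_j(c)}+\frac{\Delta U_j(c)}{2h^2}.
\end{equation}

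\emph{A flow common to all cutoffs.} Let $\psi$ be truncation to $[0,1]$ and $M_j=\E|\psi(f_j)-\psi(f_0)|$. Then $M_j=0$ for $j\le0$ and $M_j=T$ for $j\ge k$. We have $\psi_c(f_0)=\psi(f_0)$ and $|\psi(x)-\psi_c(x)|\le\min\{x,1-x\}_+/h$. Also
\[
\E\min\{f_j,1-f_j\}_+=2u_j(\tfrac12)-u_j(0)-u_j(1)\le2u^*.
\]
Replacing $\psi$ by $\psi_c$ thus changes $M_j$ by at most $2u^*/h$, and
\[
M_j-M_{j-b}\le\frac{4u^*}h+\sum_{i=j-b+1}^j\E|\psi_c(f_i)-\psi_c(f_{i-1})| .
\]
Let $\bar U_j$ and $\bar\rho_j$ be the averages of $U_i$ and $\rho_i$ over $j-b<i\le j$. Average \eqref{eq:onestep} over these indices and use the Cauchy--Schwarz inequality, $\sum_i\Delta U_i\le u^*$ and $4/h\le1/h^2$. For every $c\in[2h,1-2h]$ we obtain
\begin{equation}\label{eq:pde}
2\bar\rho_j(c)\,\Delta\bar U_j(c)\ge\theta_j^2,\qquad
\theta_j=\frac1b\Big\{(1-h)(M_j-M_{j-b})-\frac{2u^*}{h^2}\Big\}_+ .
\end{equation}
With $N=k+b-1\le2k$ we have $\sum_{j=1}^N(M_j-M_{j-b})=bT$. By \eqref{eq:small},
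\begin{equation}\label{eq:total}
\sum_{j=1}^N\theta_j\ge(1-h)T-\frac{4ku^*}{bh^2}\ge(1-h-4hz)\,T .
\end{equation}

\emph{Comparison.} On $[2h,1-2h]$ let $I_h(c)=(1-4h)\,I\{(c-2h)/(1-4h)\}$, so that $I_hI_h''=-1$. Put $a_0=0$ and let $a_j\ge a_{j-1}$ solve $2a_j(a_j-a_{j-1})=\theta_j^2$. We claim that $\bar U_j\ge a_jI_h$ for all $j\ge0$.

This holds for $j=0$. Assume it for $j-1$. If $\theta_j=0$, it follows for $j$ from $\Delta\bar U_j\ge0$. Otherwise $a_j>0$; suppose that $\bar U_j-a_jI_h$ has a negative minimum at $c$. The point $c$ is interior because $I_h$ vanishes at the endpoints. We must have $\bar\rho_j(c)\le a_j/I_h(c)$, since the opposite inequality would persist near $c$ by lower semicontinuity and make $\bar U_j-a_jI_h$ strictly concave there. The induction hypothesis gives $0\le\Delta\bar U_j(c)<(a_j-a_{j-1})I_h(c)$. Multiplying the two inequalities contradicts \eqref{eq:pde}, which proves the claim.

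Since $\theta_j^2=(a_j^2-a_{j-1}^2)+(a_j-a_{j-1})^2$,
\[
\sum_{j=1}^N\theta_j\le\sum_{j=1}^N\sqrt{a_j^2-a_{j-1}^2}+a_N\le(\sqrt N+1)\,a_N .
\]
With \eqref{eq:total} this gives $a_N\ge\{1-O(hz)\}T/\sqrt k$. Now $u_k\ge U_k=\bar U_N\ge a_NI_h$ on $[2h,1-2h]$, and $u_k\ge0$ elsewhere. Extended by zero, $I_h$ differs from $I$ by $O(h\sqrt{\log(1/h)})$ uniformly on $[0,1]$. As $hz=O(k^{-1/9})$, \eqref{eq:limit} follows.
\end{proof}

\section{Lineages built by sorting}\label{sec:sorting}
\subsection{Construction}
Let $g\preceq\eta$. Strassen's theorem \cite{strassen} states that two laws in convex order are the marginals of a one-step martingale. Hence there is a forecast $g^*$ with the law of $\eta$ and $\E[g^*\mid g]=g$. Let $F$ be the distribution function of $\eta$ and $Q$ its right-continuous quantile function. Choose uniform ranks $R$ and $R^*$ with $\eta=Q(R)$ and $g^*=Q(R^*)$, and put
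\[
m(s)=\Pr(R\le s<R^*)+\Pr(R^*\le s<R).
\]
The two terms are equal, and $m$ is $2$-Lipschitz. A gap $J=(\alpha,\beta)$ corresponds to a jump of $Q$ of size $|J|$ at the rank $s_J=F(\alpha)$, and $Q$ has no other jumps in $(0,1)$.

Take a grid $0=s_0<\cdots<s_n=1$ with spacings $d_i=s_i-s_{i-1}$. Start with the cells $A_i=\{s_{i-1}<R\le s_i\}$ as the first representation. In round $j=1,\ldots,t$, merge $A_i$ with $A_{i+1}$ for every $1\le i<n$ with $i\equiv j\pmod2$, and use the merged partition as the next representation. Then split each merged cell again, giving $A_i$ the part of probability $d_i$ with the smallest values of $R^*$. This defines a lineage of length $t+1$, whose last forecast we call $f$.

The cells follow the merge-and-split form of odd--even transposition sort \cite{baudet,knuth}. Case (a) of the next lemma is the classical one. Case (b) allows narrow cells wherever little mass has to pass.

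\begin{lemma}[Sorting]\label{lem:sort}
After $t$ rounds $A_i=\{s_{i-1}<R^*\le s_i\}$ almost surely for all $i$, provided that either
\begin{enumerate}
\item[(a)] the spacings are equal and $t\ge n+1$, or
\item[(b)] $(t-1-2n)\,d_i\ge m(s_i)$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $0<i<n$, put $\tau=s_i$ and let $H_l=\E[\operatorname{sgn}(R^*-\tau);A_1\cup\cdots\cup A_l]$. It suffices to show that finally $H_i\le-\tau$, since this forces $A_1\cup\cdots\cup A_i=\{R^*\le\tau\}$. The initial values satisfy
\begin{equation}\label{eq:initial}
H_l^0=s_l-2\Pr(R\le s_l,\,R^*\le\tau)\le|s_l-\tau|-\tau+m(s_l),
\end{equation}
because $\min\{s,\tau\}-\Pr(R\le s,R^*\le\tau)\le m(s)/2$. After a merge and split at $l$, either $R^*\le\tau$ throughout $A_l$ or $R^*>\tau$ throughout $A_{l+1}$. The new value of $H_l$ is therefore
\[
\max\{H_{l-1}-d_l,\ H_{l+1}-d_{l+1}\}.
\]
Tracing the maxima backward shows that the final $H_i$ equals $H_e^0-\Lambda$. Here $\Lambda$ is the total length of a nearest-neighbor path on the grid from $\tau$ to some $s_e$, and the path either ends at $0$ or $1$ or has at least $t-1$ steps.

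If it ends at $0$ or $1$, then $m(s_e)=0$ and $\Lambda\ge|s_e-\tau|$, so \eqref{eq:initial} gives the claim. Suppose it has at least $t-1$ steps. In case (a), $\Lambda\ge1$ and $H_e^0\le\Pr(R^*>\tau)=1-\tau$. In case (b), let $d_l$ be its shortest step, so that the path visits $s_l$. At most $2n$ of its steps are needed to cover the distances from $\tau$ to $s_l$ and from $s_l$ to $s_e$. Hence
\[
\Lambda\ge|\tau-s_l|+|s_l-s_e|+(t-1-2n)\,d_l .
\]
Together with $H_e^0\le H_l^0+|s_l-s_e|$ and \eqref{eq:initial}, this gives $H_i\le-\tau$.
\end{proof}

To follow the values of the forecast, read $Q$ as a distribution function. Let $W\in[0,1]$ satisfy $\Pr(W\le s)=Q(s)$ for $0\le s<1$. To \emph{sweep} an open interval is to send a point inside it to one of the two endpoints at random, preserving the mean, as in \cite{chacon}. Obtain $W_0$ from $W$ by sweeping all the intervals $(s_{i-1},s_i)$. Obtain $W_j$ from $W_{j-1}$ by sweeping the intervals $(s_{i-1},s_{i+1})$ merged in round $j$. After waiting at most one round, this martingale moves to a neighboring grid point in every round until it reaches $0$ or $1$.

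\begin{lemma}[Law of the last forecast]\label{lem:law}
Under either condition of Lemma~\ref{lem:sort}, $f=Q_t(R^*)$, where $Q_t$ is the distribution function of $W_t$. If $F_f$ is the distribution function of $f$, then
\begin{equation}\label{eq:front}
\E|f-g^*|=\int_0^1|Q_t-Q|\le\E|W_t-W|,\qquad \int_0^1(F_f-F)^2\le\E(W_t-W)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Record the value of the current forecast on $A_i$ as the height of a step function over $(s_{i-1},s_i)$. The first generation averages $Q$ over these intervals, and each round averages the step function over the merged intervals. Sweeping an interval has the same effect on a distribution function, so the final step function is $Q_t$. Lemma~\ref{lem:sort} gives $f=Q_t(R^*)$. The functions $F$ and $F_f$ are quantile functions of $W$ and $W_t$, and both inequalities express the optimality of the monotone coupling of two laws on the line.
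\end{proof}

\subsection{Equal spacings}
\begin{theorem}[Uniform rate]\label{th:uniform}
For every $\eta$, every $g\preceq\eta$ and every $k\ge1$,
\[
D_k(g)\le\sqrt{\frac2{\pi k}}+\frac Ck .
\]
\end{theorem}
\begin{proof}
We may assume $k\ge5$. Use $n=k-3$ equal spacings and $t=n+1$, and add a last generation with representation $g$. Since $\E[g^*\mid g]=g$, its error is at most $\E|f-g^*|$. The variable $n(W_t-W_0)$ is a simple random walk $S$ stopped by time $t$, and $|W_0-W|\le1/n$. As $|S|$ is a submartingale, \eqref{eq:front} bounds the error by $(1+\E|S_t|)/n$. Finally $\E|S_t|=\sqrt{2t/\pi}+O(t^{-1/2})$.
\end{proof}

\begin{corollary}[Worst Brier score]\label{cor:brier}
Over all laws of $(X,Y)$ and all lineages of length $k$,
\[
\sup\E(f_k-Y)^2=1-\frac{1+\sqrt2+o(1)}{\sqrt{\pi k}} .
\]
\end{corollary}
\begin{proof}
For binary $Y$ and any forecast $q$,
\begin{equation}\label{eq:brier}
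1-(q-Y)^2=|q-(1-Y)|+q(1-q).
\end{equation}
We may assume that $Y$ is not constant. Since $f_1=\E[Y\mid Z_1]$, we can append $Y$ to $X$ and start the lineage at $Y$, whose gap is $(0,1)$. Let $B=\E(f_k-Y)^2$. The traffic is $\E|f_k-Y|\ge B$. By \eqref{eq:brier} and Theorem~\ref{th:limit},
\[
1-B\ge\E\min\{f_k,1-f_k\}+\E[f_k(1-f_k)]=2u_{f_k}(\tfrac12)+2\int_0^1u_{f_k}\ge B\,\frac{\sqrt2+1-o(1)}{\sqrt{\pi k}},
\]
because $2I(\frac12)=\sqrt{2/\pi}$ and $2\int_0^1I=1/\sqrt\pi$. This gives the upper bound.

For the lower bound take $\eta=Y$ with mean $\frac12$, $g^*=1-Y$, $n=k-2$ equal spacings and $t=n+1$. Then $W=\frac12$, and $\sqrt k\,(W_t-\frac12)$ tends in law to $N(0,1)$ with bounded second moments. By Lemma~\ref{lem:law}, the two terms of \eqref{eq:brier} for $q=f$ have expectations
\[
\E|W_t-\tfrac12|\sim\sqrt{\frac2{\pi k}},\qquad \int_0^1Q_t(1-Q_t)=\tfrac12\E|W_t-W_t'|\sim\frac1{\sqrt{\pi k}},
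\]
where $W_t'$ is an independent copy of $W_t$.
\end{proof}

Every lineage satisfies $\sum_j\E(f_j-f_{j-1})^2=\Var\eta-\Var f_k$. In the lineage just constructed this sum is $\E[f_k(1-f_k)]\sim1/\sqrt{\pi k}$. The losses against the teachers thus vanish even when added over all generations, while the loss against the outcome tends to its largest possible value.

\subsection{Spacings adapted to the target}\label{sec:adapted}
Fix $0<\varepsilon\le1/10$ and call a gap \emph{large} if $|J|>\varepsilon^2$. Around the ranks $s_J$ of the finitely many large gaps choose disjoint closed intervals $N_J\subset(0,1)$, centered at $s_J$ and of total length at most $\varepsilon^2$. Let $\Theta$ equal $\Theta_J=m(s_J)+10\varepsilon$ on $N_J$ and $1/\varepsilon$ elsewhere. Cut each interval on which $\Theta$ is constant into the fewest equal pieces of length at most $\Theta/t$. Limits below are taken as $t\to\infty$ with $\varepsilon$ fixed.

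The spacings are $(1+o(1))\Theta/t$. Since $\int_0^1\Theta^{-1}\le1.1\varepsilon$, eventually $n\le2\varepsilon t$. On $N_J$ we have $m\le m(s_J)+\varepsilon$ and $(1-4\varepsilon)\Theta_J\ge m(s_J)+2\varepsilon$, and elsewhere $(1-4\varepsilon)\Theta\ge6>m$. Condition (b) of Lemma~\ref{lem:sort} therefore holds for large $t$. Each sweep has variance at most $(\varepsilon t)^{-2}$, so
\begin{equation}\label{eq:sigma}
\E[(W_t-W)^2\mid W]\le\sigma^2,\qquad \sigma=\frac2{\varepsilon\sqrt t}.
\end{equation}

\begin{proposition}[The probit profile is attained]\label{prop:profile}
For each fixed $c$,
\[
\limsup_{t\to\infty}\sqrt t\,u_f(c)\le
\begin{cases}
|J|\,\Theta_J\,I(p)&\text{if }c=\alpha+p|J|\text{ lies in a large gap }J=(\alpha,\beta),\\
\varepsilon&\text{if }c\text{ lies in another gap},\\
0&\text{if }c\text{ lies in no gap}.
\end{cases}
\]
\end{proposition}
\begin{proof}
For any $r\in[F(c-),F(c)]$ we have $\E(c-\eta)_+=\int_0^r(c-Q)$, and for any $s\in[0,1]$ we have $\E(c-f)_+\ge\int_0^s(c-Q_t)$. Subtracting gives
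\begin{equation}\label{eq:legendre}
u_f(c)\le\int_r^s(Q-c)+\E\lambda(W,s),\qquad
\lambda(w,s)=\E[(s-W_t)_+\mid W=w]-(s-w)_+ .
\end{equation}
The martingale property, \eqref{eq:sigma} and the inequality $(x-a)_+\le x^2/(4a)$ for $a>0$ give
\[
0\le\lambda(w,s)\le\min\Big\{\frac\sigma2,\ \frac{\sigma^2}{4|w-s|}\Big\}.
\]
If $s$ depends on $t$ and tends to $r$, dominated convergence therefore yields
\[
\sqrt t\,\E\lambda(W,s)=\Pr(W=r)\sqrt t\,\lambda(r,s)+o(1).
\]

If $c$ lies in a gap $J$, then $r=s_J$ and $\Pr(W=r)=|J|$. When $J$ is not large, $s=r$ gives the bound $\varepsilon^2\sqrt t\,\sigma/2=\varepsilon$. When $J$ is large, take $s=s_J+z\Theta_J/\sqrt t$ with $z=\Phi^{-1}(p)$. Given $W=s_J$, the walk stays in $N_J$ with probability tending to one, so $\sqrt t\,(W_t-s_J)/\Theta_J$ tends in law to $N(0,1)$ with bounded second moments. After multiplication by $\sqrt t$ the two terms in \eqref{eq:legendre} tend to
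\[
|J|\Theta_J(z_+-zp)\qquad\text{and}\qquad|J|\Theta_J\{zp+\varphi(z)-z_+\},
\]
whose sum is $|J|\Theta_JI(p)$.

If $c$ lies outside the convex hull of the support, then $u_f(c)=0$. If $c$ lies in the support, we can choose $r$ so that $Q(s)\to c$ as $s\to r$ from at least one side within $[0,1]$. Take $s=r\pm K\sigma$ on that side, with $K$ fixed. The first term of \eqref{eq:legendre} is $o(\sigma)$, and $\lambda(r,s)\le\sigma/(4K)$. As $K$ is arbitrary, the limit is zero.
\end{proof}

When $g$ has the law of $\eta$, we have $g^*=g$ and $|J|\,m(s_J)=T_J(g)$. Letting $\varepsilon\to0$ then shows that the leading term of Theorem~\ref{th:limit} is sharp for every such target, every gap and every cutoff.

\section{The exact constant for every target}\label{sec:exact}
The sorting lineage makes an error at every gap. These errors have both signs, and a few further generations can cancel them against one another until only the contribution of the worst gap remains. We need one elementary fact.

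\begin{lemma}[Truncation]\label{lem:trunc}
Let $w$ and $f$ be bounded with $\E w=\E f$ and $V_w\le V_f+\delta$, where $\delta\ge0$. Then there is a function $\tilde w$ of $w$ with $\tilde w\preceq f$ and $\E|\tilde w-w|\le\delta$.
\end{lemma}
\begin{proof}
If $\E|w-\E w|\le\delta$, take $\tilde w=\E w$. Otherwise choose $a<\E w<b$ with $\E(a-w)_+=\E(w-b)_+=\delta/2$ and truncate $w$ to $[a,b]$, which preserves the mean. For $c\in[a,b]$ we have $V_{\tilde w}(c)=V_w(c)-\delta\le V_f(c)$. For other $c$ we have $V_{\tilde w}(c)=|\E f-c|\le V_f(c)$.
\end{proof}

\begin{theorem}[Least error after $k$ generations]\label{th:main}
Let $g\preceq\eta$, and let
\[
T^*=\max_{J\text{ preserved by }g}|J|\,\Pr(\eta\text{ and }g\text{ lie on opposite sides of }J),
\]
with $T^*=0$ if $g$ preserves no gap. Then
\[
\lim_{k\to\infty}\sqrt k\,D_k(g)=\sqrt{2/\pi}\;T^* .
\]
\end{theorem}
\begin{proof}
The maximum exists because the lengths of the gaps are summable.

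\emph{Lower bound.} For each $k$ take a lineage with $\E|f_k-g|\le D_k(g)+1/k$. This error tends to zero by Theorem~\ref{th:uniform}, so $T_J(f_k)\to T_J(g)$. At the midpoint $c$ of a preserved gap, Theorem~\ref{th:limit} gives
\[
\E|f_k-g|\ge V_g(c)-V_{f_k}(c)=2u_{f_k}(c)\ge\frac{2\varphi(0)\,T_J(g)-o(1)}{\sqrt k},
\]
and $2\varphi(0)=\sqrt{2/\pi}$.

\emph{A bound uniform in the cutoff.} For the upper bound fix $\varepsilon$ and let $f$ be the forecast of Section~\ref{sec:adapted}. We first show that
\begin{equation}\label{eq:sup}
\limsup_{t\to\infty}\sqrt t\,\max_c\{u_f(c)-\varepsilon u_g(c)\}\le\varphi(0)T^*+4\varepsilon .
\end{equation}
Both functions vanish outside $[0,1]$, so it suffices to consider subsequences along which maximizers $c_t$ converge to some $c$. By \eqref{eq:front} and \eqref{eq:sigma}, the derivative $u_f'=F-F_f$ has $L^2$ norm at most $\sigma$. Hence $u_f\le\sigma$ and $\sqrt t\,|u_f(c_t)-u_f(c)|\to0$. The maximum is nonnegative, which forces $u_g(c)=0$. Thus $c$ lies in no gap or in a preserved gap $J$.

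In the second case $\E|g-c|=\E|g^*-c|$. This is equality in Jensen's inequality for $g=\E[g^*\mid g]$, so $g$ and $g^*$ lie almost surely on the same side of $J$. Therefore $|J|\,m(s_J)=T_J(g)\le T^*$. In both cases Proposition~\ref{prop:profile} gives \eqref{eq:sup}, since $I\le\varphi(0)<0.4$.

\emph{An intermediate target.} We next construct a variable $w$ that equals $f$ on most of the population, has conditional mean $g$, and is nearly below $f$ in convex order. Put $\gamma=t^{-1/4}$ and $G=\{|f-g^*|\le\gamma\}$, so that $\Pr(G^c)\le\sigma/\gamma\to0$. Let $\xi$ be independent of everything so far, with values $0,1,2$ and probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. Define
\[
w=\begin{cases}
f&\text{on }G\cap\{\xi=0\},\\
w_1:=g^*+(1-2\varepsilon)(g^*-f)/\varepsilon&\text{on }G\cap\{\xi=1\},\\
g^*&\text{on }G^c\cap\{\xi\ne2\},\\
g&\text{on }\{\xi=2\}.
\end{cases}
\]
Averaging over $\xi$ gives $(1-\varepsilon)g^*+\varepsilon g$, so $\E[w\mid g]=g$. Moreover
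\[
V_w(c)-\varepsilon V_g(c)-(1-\varepsilon)V_\eta(c)
=\E\big[(1-2\varepsilon)|f-c|+\varepsilon|w_1-c|-(1-\varepsilon)|g^*-c|\,;\,G\big].
\]
The integrand is at most $2|f-g^*|$, and it vanishes unless $c\in[f,w_1]$. On $G$ this condition puts $[f,g^*]$ inside the interval $L=[c-2\gamma/\varepsilon,\,c+2\gamma/\varepsilon]$. Both $f$ and $g^*$ are nondecreasing functions of $R^*$, so $\Pr(x\in[f,g^*])=|F_f(x)-F(x)|$ for almost every $x$. The expectation is therefore at most
\[
2\int_L|F_f-F|\le2\sigma\sqrt{4\gamma/\varepsilon}=o(t^{-1/2}),
\]
uniformly in $c$. Since $\varepsilon V_g+(1-\varepsilon)V_\eta=V_f+2(u_f-\varepsilon u_g)$, we conclude from \eqref{eq:sup} that
\[
V_w\le V_f+\delta,\qquad \delta=\{2\varphi(0)T^*+8\varepsilon+o(1)\}/\sqrt t .
\]

\emph{The last generations.} Let $B=G^c\cup\{\xi\ne0\}$. For large $t$ its probability lies between $2\varepsilon$ and $3\varepsilon$, and $w=f$ outside $B$. Conditionally on $B$, the variables $w$ and $f$ have equal means and satisfy the hypothesis of Lemma~\ref{lem:trunc} with $\delta/\Pr(B)$. Let $\tilde w$ be the resulting variable on $B$. It takes values in $[0,1]$ because it is below $f$ in convex order.

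Apply Theorem~\ref{th:uniform} on $B$, with starting forecast $f$, target $\tilde w$ and $\lceil\varepsilon t\rceil$ generations. Let each of these representations also record the indicator of $B$ and, outside $B$, the value of $f$. The resulting forecast $\hat f$ satisfies
\[
\E|\hat f-w|\le\delta+3\varepsilon\,\frac C{\sqrt{\varepsilon t}} .
\]
A final generation with representation $g$ returns $\E[\hat f\mid g]$. Because $\E[w\mid g]=g$, its distance from $g$ obeys the same bound. The lineage has length $t+\lceil\varepsilon t\rceil+2$ and $D_k$ is nonincreasing, so
\[
\limsup_{k\to\infty}\sqrt k\,D_k(g)\le\sqrt{1+\varepsilon}\,\{2\varphi(0)T^*+8\varepsilon+3C\sqrt\varepsilon\}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For a balanced outcome that is determined by $X$, reversal has $T^*=1$. The constant in Theorem~\ref{th:uniform} is therefore the best possible. Countercurrent exchange with $N$ parcels on each side can be run in $2N-1$ rounds, so it attains this constant, whereas the Gaussian rotation \eqref{eq:gauss} loses a factor $\sqrt{\pi/2}$.

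If $\eta$ is uniform on $d$ equally spaced grades from $0$ to $1$, with $d$ even, reversal has $T^*=1/(d-1)$. Swapping each grade with its mirror image by a separate countercurrent exchange gives the coefficient $\E|2\eta-1|>1/2$ instead. A probit forecast with a finite coefficient has no gaps, so every target below it in convex order is reached with error $o(k^{-1/2})$.

\section{Scope and limitations}\label{sec:limits}
The results are worst-case statements. The representations in Section~\ref{sec:sorting} are chosen with knowledge of the population and the target, and we do not claim that successive pretrained backbones behave in this way. Theorem~\ref{th:limit} applies to every sequence of representations, but it assumes exact population fits with unrestricted heads. Finite samples, sharpening of the targets and mixing with realized outcomes all take the lineage outside \eqref{eq:lineage}.

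Apart from Proposition~\ref{prop:two}, the sharp constants are asymptotic, and the exponent $1/9$ in \eqref{eq:limit} has not been optimized. When $T^*=0$, Theorem~\ref{th:main} does not identify the order of $D_k(g)$. With three or more candidates, Theorem~\ref{th:limit} applies to the probability of each event, but the sorting construction uses the order of the real line, and we have not determined the sharp constant.

\section{Conclusion}\label{sec:conclusion}
Exact teacher supervision through changing representations can approach any forecast below the truth in convex order. At order $k^{-1/2}$ the only obstacles are the gaps in the support of the true probabilities. Moving a share of the population across a gap raises the decision cost that the student predicts for itself by at least a multiple of $\varphi\circ\Phi^{-1}$, and the preserved gap with the most traffic fixes the least attainable error.

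Three consequences bear on the validation of such models.
\begin{enumerate}
\item \emph{Calibration is not inherited.} The exact student of a calibrated teacher can be worse than the base rate (Proposition~\ref{prop:two}).
\item \emph{Agreement does not add up.} The squared disagreements of all generations can have a vanishing sum while the last student reverses the truth (Corollary~\ref{cor:brier}).
\item \emph{A stable score distribution is no safeguard.} Theorem~\ref{th:uniform} allows a target that has the law of $\eta$ and is independent of the outcome. Such a forecast looks as sharp as the truth, and no recalibration of it improves on the base rate.
\end{enumerate}

\end{document}
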